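\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\LD}{\ensuremath{\mathrm{LD}^{\mu\nabla}}}
\newcommand{\LDi}{\ensuremath{\mathrm{LD}^{\mu\nabla}_\infty}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\defn}{\triangleq}
\newcommand{\imp}{\supset}
\newcommand{\lvl}{\mathrm{lvl}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\HH}{\mathbb H}
\newcommand{\PP}{\mathbb P}
\newcommand{\nat}{\mathit{nat}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Beyond weak stratification for logics of definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A logic of definitions specifies predicates by recursive clauses, which must be restricted if cut is to be admissible. Guermond proved cut admissibility for the ground logic \LDi{} when definitions are weakly stratified and inductive definitions are strictly stratified. We prove it under a more general condition, which does not require non-monotone recursion to be well founded. The ground atoms are divided into well-ordered strata of two kinds. A \emph{signed} stratum is monotone up to a choice of signs. A \emph{supportable} stratum is countable, contains no (co)inductive atoms and no recursion under $\forall$, and has a finitely supported two-valued solution however its atoms and subformula instances are overridden by truth values. For countable definitions built with $\wedge,\vee,\neg,\exists,\nabla$, supportability is exact: it holds if and only if cut remains admissible whenever independently defined guards are inserted into the clauses. The proof is semantic and gives no reduction procedure. For the finitary logic \LD{} it gives consistency.
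\end{abstract}

\section{Introduction}

A logic of definitions extends intuitionistic logic with clauses $H\defn B$ that can be unfolded on either side of a sequent. Unfolding need not simplify a formula, and the clause $p\defn\neg p$ already makes the logic inconsistent. McDowell and Miller~\cite{MM} therefore ordered the predicates, and allowed only smaller ones to the left of an implication in a body. Tiu~\cite{Tiu} ordered ground atoms instead. His condition, known as weak or ground stratification, admits logical relations defined by recursion on types.

Guermond~\cite{G} combined this condition with the quantifier $\nabla$ and with strictly stratified inductive definitions, in a logic \LD. His main theorem is that cut is admissible in a ground, infinitary version \LDi{} of that logic. Guermond and Nadathur~\cite{GN26} have since proposed an induction rule for weakly stratified inductive definitions.

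All these conditions make recursion through antecedents well founded. To see what can happen otherwise, let $c$ be an undefined predicate and compare two ways of defining $d$:
\begin{align}
d\ X&\defn c\ X\wedge\bigl(d\ (s\ X)\vee\neg d\ (s\ X)\bigr),\label{bad}\\
d\ X&\defn c\ X\wedge\bigl(\neg\neg d\ (s\ X)\vee\neg d\ (s\ X)\bigr).\label{good}
\end{align}
They are classically equivalent, and both are consistent. In both, $d\ t$ depends positively and negatively on $d\ (s\ t)$, without end. Nevertheless, cut is admissible for (\ref{good}) and is not admissible for (\ref{bad}).

The difference is visible with two truth values. If every $c\ t$ is true, then every $d\ t$ must be true. Under (\ref{bad}), the reason for $d\ t$ is $d\ (s\ t)$, whose reason is $d\ (s\ (s\ t))$, and so on. Under (\ref{good}), the explanation stops at a negated formula. We say that the second solution is \emph{finitely supported}.

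Our main result, Theorem~\ref{main}, turns this observation into a criterion for cut admissibility in \LDi. It allows well-ordered strata of two kinds. \emph{Signed} strata adapt a familiar idea from logic programming~\cite{Kunen,Sato,LT}. They may use all the connectives, induction and coinduction, and they suffice to recover the theorem of~\cite{G}. The new ingredient is the \emph{supportable} stratum. Here we exclude (co)induction and recursion under $\forall$, assume countability, and ask only for finitely supported two-valued solutions. Theorem~\ref{converse} gives a converse for countable definitions whose bodies use $\wedge,\vee,\neg,\exists,\nabla$. If such a definition is not supportable, then inserting suitable guards makes it prove an instance of the double negation shift that has no cut-free derivation.

The proof starts from the algebraic method of Maehara and Okada~\cite{Mae,Oka}, which reduces cut admissibility to solving equations over a Heyting algebra of contexts. For a supportable stratum these equations need not be monotone. We solve them in a larger algebra, and the work lies in enlarging the algebra without disturbing its infinite meets. Finite supports make this possible.

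Section~\ref{logic} presents the logic and the stratification condition, and Section~\ref{examples} gives examples and counterexamples. Section~\ref{models} sets up the equations, and Section~\ref{solving} solves them for supportable strata. The two theorems are proved in Section~\ref{cutelim}. Section~\ref{apps} derives consistency, and Section~\ref{related} discusses earlier work and remaining questions.

\section{The logic \LDi}\label{logic}

\subsection{Syntax}

Terms are simply typed $\lambda$-terms modulo $\alpha\beta\eta$, with a type $o$ of formulas and at least one other base type. A type is \emph{first-order} if it does not contain $o$. Each first-order type has a countably infinite set of \emph{nominal constants}. Every other non-logical constant has first-order type or is a predicate with first-order argument types. Formulas use $\top,\bot,\wedge,\vee,\imp$ and the quantifiers $\forall,\exists,\nabla$ at first-order types. We write $\neg F$ for $F\imp\bot$.

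An expression is \emph{ground} if it has no free variables. We identify ground formulas that differ by a type-preserving permutation of nominal constants. An \emph{atom} is a ground atomic formula.

The ground formulas $\top$, $F_1\wedge F_2$, $\forall x.F$ and $\nabla x.F$ are \emph{conjunctive}, while $\bot$, $F_1\vee F_2$ and $\exists x.F$ are \emph{disjunctive}. Their \emph{components} are as follows. The units have none, and a binary formula has $F_1$ and $F_2$. For $\forall$ and $\exists$ the components are all ground instances $F[t/x]$. The only component of $\nabla x.F$ is $F[n/x]$, for a fresh nominal constant $n$.

An atom \emph{occurs} in $F$ if it is reached from $F$ by repeatedly passing to a component or to one side of an implication. The occurrence is \emph{positive} or \emph{negative} as the number of steps to an antecedent is even or odd. It is \emph{strict} if that number is zero.

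\subsection{Definitions}

Each predicate is declared undefined, defined, inductive or coinductive. A set $\D$ of clauses $H\defn B$ governs the defined predicates. Clauses contain no nominal constants, except that we permit them in the head of a clause without variables. This exception is needed only for the guards of Theorem~\ref{converse}. No pattern condition is imposed on heads. The \emph{bodies} of a defined atom $a$ are the formulas $B\rho$, where $H\defn B$ is a clause, $\rho$ is a ground substitution for its variables, and $H\rho=a$.

A set $\I$ gives each inductive or coinductive predicate $p$ one clause, $p\ \vec x\stackrel{\mu}{=}B\ p\ \vec x$ or $p\ \vec x\stackrel{\nu}{=}B\ p\ \vec x$. The operator $B$ is closed and has no nominal constants, but may mention $p$. We require that a fresh predicate $\hat p$ occur only positively in the formulas $B\ \hat p\ \vec t$. The body of the atom $p\ \vec t$ is $B\ p\ \vec t$.

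\subsection{Inference rules}

A sequent $\Gamma\vdash C$ consists of a finite multiset of ground formulas and a ground formula. Derivations are well-founded trees built from axioms $a\vdash a$ for atoms $a$, weakening, contraction, cut, and the following rules.

For conjunctive $F$, with $G$ ranging over its components, we have
\[
\frac{\{\Gamma\vdash G\}_G}{\Gamma\vdash F}\qquad
\frac{\Gamma,G\vdash C}{\Gamma,F\vdash C}.
\]
For $F$ disjunctive or a defined atom, with $G$ ranging over its components or bodies, we have
\[
\frac{\Gamma\vdash G}{\Gamma\vdash F}\qquad
\frac{\{\Gamma,G\vdash C\}_G}{\Gamma,F\vdash C}.
\]
The rules for implication, inductive predicates and coinductive predicates are
\begin{gather*}
\frac{\Gamma,F\vdash G}{\Gamma\vdash F\imp G}\qquad
\frac{\Gamma\vdash F\quad\Gamma,G\vdash C}{\Gamma,F\imp G\vdash C}\\[6pt]
\frac{\Gamma\vdash B\ p\ \vec t}{\Gamma\vdash p\ \vec t}\ \mu\mathcal R\qquad
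\frac{\{B\ S\ \vec s\vdash S\ \vec s\}_{\vec s}\quad\Gamma,S\ \vec t\vdash C}{\Gamma,p\ \vec t\vdash C}\ \mu\mathcal L\\[6pt]
\frac{\{S\ \vec s\vdash B\ S\ \vec s\}_{\vec s}\quad\Gamma\vdash S\ \vec t}{\Gamma\vdash p\ \vec t}\ \nu\mathcal R\qquad
\frac{\Gamma,B\ p\ \vec t\vdash C}{\Gamma,p\ \vec t\vdash C}\ \nu\mathcal L.
\end{gather*}
Here $\vec s$ ranges over all ground tuples. As in~\cite{GMN}, the invariant $S$ is closed and has no nominal constants.

Apart from the $\nu$ rules, these are the rules of~\cite{G} in uniform notation, with multicut read as iterated cut. When formulas are not identified, the axiom relates atoms that differ by any permutation, as in~\cite{GMN}. Induction on derivations then shows that permuting the nominal constants of one formula preserves derivability and cut-free derivability (the renaming lemma of~\cite{G}). Our identification therefore changes neither notion.

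\subsection{Support stratification}

The \emph{dependency graph} has a positive (negative) edge from $a$ to $b$ when $b$ occurs positively (negatively) in a body of $a$. A walk may repeat vertices. The sign of a finite walk is the product of the signs of its edges.

A set $L$ of atoms is \emph{signed} if there is a map $\sgn:L\to\{+1,-1\}$ such that every edge from $a\in L$ to $b\in L$ has sign $\sgn(a)\sgn(b)$. The other kind of stratum needs some preparation.

\begin{definition}[networks]
A \emph{network} is a countable set $N$ of nodes. Each node is a leaf, a conjunction $y\wedge z$, an implication $y\to z$, or a disjunction $\bigvee_i y_i$ of nodes, called its children. Cycles and infinite paths are allowed.

A \emph{pruning} is a partial map $\sigma$ from $N$ to $\{0,1\}$ whose domain includes the leaves. Nodes in its domain are \emph{pruned}. A \emph{solution} for $\sigma$ is a set $M\subseteq N$ of true nodes that agrees with $\sigma$ at pruned nodes and obeys the classical truth tables at the others. A \emph{support} in $M$ is a finite set $W\subseteq M$ such that, for every unpruned $x\in W$:
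\begin{enumerate}
\item if $x$ is a conjunction, both children are in $W$;
\item if $x$ is a disjunction, some child is in $W$;
\item if $x$ is an implication $y\to z$, then $z\in W$ or $y\notin M$.
\end{enumerate}
A solution is \emph{finitely supported} if it is the union of its supports. The network is \emph{supportable} if every pruning has a finitely supported solution.
\end{definition}

A \emph{site} $(E,\rho)$ consists of a subformula occurrence $E$ in the body of a clause of $\D$, and a ground substitution $\rho$ for the variables in scope there. These are the clause variables and the variables bound above $E$. We take $\rho$ up to permutation of nominal constants. The formula of the site is $E\rho$.

For a set $L$ of defined atoms, generate $N(L)$ from $L$ by taking children as follows.
\begin{itemize}
\item An atom $a\in L$ is the disjunction of the sites $(B,\rho)$ with $H\defn B$ in $\D$ and $H\rho=a$.
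\item If $E$ is $E_1\wedge E_2$, $E_1\vee E_2$ or $E_1\imp E_2$, then $(E,\rho)$ is the corresponding combination of $(E_1,\rho)$ and $(E_2,\rho)$.
\item The site $(\exists x.E,\rho)$ is the disjunction of all $(E,\rho[x\mapsto t])$. The site $(\nabla x.E,\rho)$ is a disjunction with the one child $(E,\rho[x\mapsto n])$, for $n$ fresh.
\item If $E$ is atomic and $E\rho\in L$, then $(E,\rho)$ is a disjunction with the one child $E\rho$.
\item Every other site is a leaf.
\end{itemize}
Call $L$ \emph{existential} if $N(L)$ is countable and no atom of $L$ occurs in the formula of a leaf. The first requirement holds whenever the signature and $\D$ are countable. The second says that recursion within $L$ never passes under $\forall$. Call $L$ \emph{supportable} if it is existential and $N(L)$ is supportable.

\begin{definition}[support stratification]
The pair $(\D,\I)$ is \emph{support stratified} if there is a map $\lvl$ from atoms to ordinals such that:
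\begin{enumerate}
\item $\lvl(a)\geq\lvl(b)$ for every edge from $a$ to $b$;
\item every \emph{stratum} $\{a\mid\lvl(a)=\alpha\}$ is signed or supportable.
\end{enumerate}
\end{definition}

\section{Examples}\label{examples}

\subsection{Weakly stratified definitions}\label{weak}

In~\cite{G}, a level assignment on atoms is extended to formulas by taking suprema over components and setting $\lvl(F\imp G)=\max(\lvl(F)+1,\lvl(G))$. The case of $\nabla$ presupposes that levels are invariant under permutations. Weak stratification requires each atom to have at least the level of its bodies. Strict stratification also requires the level of $p\ \vec t$ to be independent of $\vec t$.

Under weak stratification, no edge increases the level, and every occurrence inside an antecedent decreases it. Each stratum is therefore signed, with $\sgn$ constantly $+1$. Strict stratification of $\I$ also gives our positivity requirement on operators. Hence every pair $(\D,\I)$ allowed in~\cite{G} is support stratified.

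\subsection{Non-monotone recursion without a base case}

Call $L$ \emph{tight} if it contains no infinite walk whose edges all come from strict occurrences. This is Fages's positive-order-consistency~\cite{Fages}. The two existence arguments below are versions of those of Richardson~\cite{Rich} and of Rabern, Rabern and Macauley~\cite{RRM}.

\begin{lemma}\label{tight}
A tight existential set $L$ is supportable if either of the following holds in the dependency graph restricted to $L$:
\begin{enumerate}
\item every atom has finitely many successors, and no closed walk is negative;
\item every atom has at most one predecessor, and there is no infinite backward walk.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a pruning. We first show that every solution is finitely supported. From each true unpruned node, draw arrows to both children of a conjunction, to one true child of a disjunction, and to the consequent of an implication if that consequent is true. By tightness there is no infinite path of arrows. By K\"onig's lemma, the set reachable from any true node is finite, and it is a support.

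It remains to find a solution. Evaluating the sites reduces the problem to Boolean equations $a=f_a$ for $a\in L$, where $f_a$ depends only on the successors of $a$.

In case 1, compactness of $\{0,1\}^L$ reduces this to the equations for a finite set of atoms. Make all other atoms false, and treat the strongly connected components of the finite set from the bottom up. Each component is signed: give an atom the sign of any walk to it from a fixed base point. Reverse the order of $\{0,1\}$ at the negative atoms. The equations of the component become monotone, so they have a solution.

In case 2, consider partial assignments $\tau$ such that, for each $a$ in the domain, $f_a$ equals $\tau(a)$ on every total extension of $\tau$. Take a maximal one by Zorn's lemma. For $a$ outside its domain, $f_a$ takes both values on extensions of $\tau$. Extend $\tau$ arbitrarily to the atoms without predecessors. Then proceed by depth, choosing values for the successors of each $a$ that agree with $\tau$ and satisfy $a=f_a$. Distinct atoms have disjoint sets of successors, so these choices do not conflict.
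\end{proof}

Over a countable signature, case 1 covers (\ref{good}). It also covers the following description of a cellular automaton with an infinite past, where $\leftrightarrow$ abbreviates two implications:
\[
\mathit{cell}\ T\ X\defn\neg\bigl(\mathit{cell}\ (s\ T)\ X\leftrightarrow\mathit{cell}\ (s\ T)\ (s\ X)\bigr).
\]
Case 2 covers the evaluation of an infinitely branching tree of gates with no leaves:
\[
\mathit{val}\ P\defn\bigl(\mathit{or}\ P\wedge\neg\neg\exists i.\,\mathit{val}\ (i::P)\bigr)\vee\bigl(\mathit{nor}\ P\wedge\neg\exists i.\,\mathit{val}\ (i::P)\bigr).
\]
The labels $\mathit{or}$ and $\mathit{nor}$ may come from any lower strata.

In all three examples, each recursive atom has edges of both signs to another recursive atom. If all strata were signed, the levels would descend forever. Thus signed strata alone cover none of them.

\subsection{Two-valued solutions are insufficient}\label{dns}

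For a predicate expression $Q$, the \emph{double negation shift} is the sequent
\[
\Sigma_Q\vdash\bot,\qquad\text{where }\Sigma_Q=\{\forall x.\neg\neg Q\ x,\ \ \neg\forall x.Q\ x\}.
\]
Consider the complete Heyting algebra of upward closed subsets of $\mathbb N$. This sequent fails there whenever the values of the formulas $Q\ t$ are nonempty and have empty intersection.

Let $Q\ x$ be $\nat\ x\imp c\ x$, where $\nat\ z\defn\top$ and $\nat\ (s\ X)\defn\nat\ X$. Write $\bar n$ for the numerals. A cut-free derivation of $\Sigma_Q\vdash\bot$ could mention only $\nat$ and $c$. Its rules are sound when $\nat$ has its standard two-valued meaning and $c\ \bar n$ has value $[n,\infty)$. So there is no such derivation.

With (\ref{bad}), however, the sequent is derivable using cut. From $\neg\neg c\ \bar n$ and the double negation of excluded middle, we get $\Sigma_Q\vdash\neg\neg d\ \bar n$ for every $n$. This excludes the second disjunct of the body, so $\Sigma_Q,d\ \bar n\vdash d\ \overline{n+1}$. Hence $\Sigma_Q,d\ z\vdash c\ \bar n$ for every $n$. If $t$ is not a numeral, finitely many unfoldings give $\nat\ t\vdash\bot$. Therefore $\Sigma_Q,d\ z\vdash\forall x.Q\ x$, and so $\Sigma_Q$ proves both $\neg d\ z$ and $\neg\neg d\ z$. The definition is nonetheless consistent, since making $c$ and $d$ false gives a two-valued model.

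The restriction on $\forall$ cannot simply be dropped either. Replace the first disjunct of (\ref{bad}) by
\[
\forall y.\bigl((d\ (s\ X)\imp c\ y)\imp c\ y\bigr).
\]
The $d$-atoms are now tight and satisfy both graph conditions of Lemma~\ref{tight}. The new disjunct follows from the old one, so $\Sigma_Q\vdash\neg\neg d\ \bar n$ still holds. Downward induction on $j\leq n$ gives $\Sigma_Q,d\ \bar\jmath\vdash c\ \bar n$. The double negation shift follows as before.

\section{Heyting-valued models of \LDi}\label{models}

An \emph{extension} of a complete Heyting algebra $\HH$ is a complete Heyting algebra that contains $\HH$ as a Heyting subalgebra and gives subsets of $\HH$ the same joins and meets. We use the standard fact that the MacNeille completion of a Heyting algebra is a complete Heyting algebra, and that the embedding preserves the Heyting operations and all existing joins and meets (see~\cite{HB}).

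A \emph{valuation} $\eta$ maps atoms to $\HH$. The value $\sem F_\eta$ of a conjunctive or disjunctive formula is the meet or join of the values of its components, and $\imp$ is interpreted by $\to$. A sequent $\Gamma\vdash C$ is \emph{valid} if $\bigwedge_{F\in\Gamma}\sem F_\eta\leq\sem C_\eta$.

\subsection{The algebra of contexts}

This subsection follows~\cite{Mae,Oka}. Let $\langle\Delta;C\rangle$ be the set of contexts $\Gamma$ for which $\Gamma,\Delta\vdash C$ has a cut-free derivation. Let $\HH_0$ consist of all intersections of such sets, ordered by inclusion. It is a complete lattice. For $X,Y\in\HH_0$, the set
\[
X\to Y=\{\Gamma\mid(\Gamma,\Gamma')\in Y\text{ for all }\Gamma'\in X\}
\]
is again such an intersection. Weakening and contraction show that, for $Z\in\HH_0$, we have $Z\cap X\subseteq Y$ exactly when $Z\subseteq X\to Y$. Thus $\HH_0$ is a complete Heyting algebra.

Let $u(F)=\langle\emptyset;F\rangle$, and let $l(F)$ be the least member of $\HH_0$ containing the context $F$. The axiom gives $l(a)\leq u(a)$ for atoms. The left and right rules give, respectively,
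\begin{align}
l(F)&\leq\textstyle\bigwedge_G l(G),&\textstyle\bigwedge_G u(G)&\leq u(F),\label{conj}\\
l(F)&\leq\textstyle\bigvee_G l(G),&\textstyle\bigvee_G u(G)&\leq u(F),\label{disj}\\
l(F\imp G)&\leq u(F)\to l(G),&l(F)\to u(G)&\leq u(F\imp G).\label{impl}
\end{align}
Here (\ref{conj}) is for conjunctive $F$, and (\ref{disj}) is for $F$ disjunctive or a defined atom. For example, the first half of (\ref{disj}) says that any $\langle\Delta;C\rangle$ containing every $G$ contains $F$, which is the left rule. Induction on formulas now gives the following.

\begin{lemma}[Bounds]\label{bounds}
Work in an extension of $\HH_0$. If every occurrence of each atom $a$ in $F$ is given a value between $l(a)$ and $u(a)$, then the value of $F$ lies between $l(F)$ and $u(F)$.
\end{lemma}

\subsection{The equations}

Let $\eta$ be a valuation in an extension of $\HH_0$. For an undefined atom $a$, put $\Psi_a(\eta)=0$. For a defined atom, let $\Psi_a(\eta)$ be the join of the values of its bodies.

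For an inductive or coinductive predicate $p$, let $Y$ range over maps from $p$-atoms to the algebra. Write $\sem{\cdot}_{\eta,Y}$ for the interpretation that gives $\hat p\ \vec s$ the value $Y(p\ \vec s)$. Let $\Psi_a(\eta)$ be the value at $a$ of
\begin{align*}
\text{the least fixed point of }&Y\mapsto\bigl(p\ \vec s\mapsto l(p\ \vec s)\vee\sem{B\ \hat p\ \vec s}_{\eta,Y}\bigr)&&\text{if $p$ is inductive},\\
\text{the greatest fixed point of }&Y\mapsto\bigl(p\ \vec s\mapsto u(p\ \vec s)\wedge\sem{B\ \hat p\ \vec s}_{\eta,Y}\bigr)&&\text{if $p$ is coinductive}.
\end{align*}
These operators are monotone because $\hat p$ occurs positively. In all cases, set
\[
\Phi_a(\eta)=l(a)\vee\bigl(u(a)\wedge\Psi_a(\eta)\bigr).
\]

\begin{lemma}[Dependence]\label{dep}
The value $\Phi_a(\eta)$ is unchanged on passing to an extension. Moreover, suppose that $\eta(b)\leq\eta'(b)$ whenever there is a positive walk from $a$ to $b$, and that $\eta(b)\geq\eta'(b)$ whenever there is a negative one. Then $\Phi_a(\eta)\leq\Phi_a(\eta')$.
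\end{lemma}
\begin{proof}
Extensions preserve the values of formulas. They therefore preserve the transfinite approximants of the fixed points, and hence the fixed points.

The value of a formula is monotone in its positive occurrences and antitone in its negative ones. This proves the second claim for defined atoms. For $a=p\ \vec t$ inductive or coinductive, let $Z$ be the set of $p$-atoms reached from $a$ by positive walks, including the empty walk. Suppose $p\ \vec s\in Z$. Every $\hat p$-atom in $B\ \hat p\ \vec s$ corresponds to a member of $Z$. Every other atom there is reached from $a$ by a walk with the sign of its occurrence. By transfinite induction, each approximant for $\eta$ is below the corresponding approximant for $\eta'$ on $Z$.
\end{proof}

\begin{lemma}[Model lemma]\label{model}
If a valuation in some extension of $\HH_0$ satisfies $\eta(a)=\Phi_a(\eta)$ for every atom $a$, then cut is admissible.
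\end{lemma}
\begin{proof}
We have $l(a)\leq\eta(a)\leq u(a)$, so Lemma~\ref{bounds} applies. If $\Gamma\vdash C$ is valid, then $\bigwedge_{F\in\Gamma}l(F)\leq u(C)$, and this inequality holds in $\HH_0$. By weakening, $\Gamma$ belongs to its left side. Thus every valid sequent has a cut-free derivation, and it suffices to show that the rules preserve validity.

For the axiom, the structural rules, cut and the connectives, this holds in any complete Heyting algebra. For a defined atom, (\ref{disj}) and Lemma~\ref{bounds} give $l(a)\leq\Psi_a(\eta)\leq u(a)$. So $\eta(a)=\Psi_a(\eta)$, and its rules are sound.

Let $p$ be inductive. By $\mu\mathcal R$, we have $u(B\ p\ \vec s)\leq u(p\ \vec s)$. Together with Lemma~\ref{bounds}, this shows that $Y=u$ is a pre-fixed point of the operator for $p$. Its least fixed point therefore lies between $l$ and $u$, and so equals $\eta$ on $p$-atoms. This gives $\sem{B\ p\ \vec s}_\eta\leq\eta(p\ \vec s)$, which validates $\mu\mathcal R$.

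Now suppose that all sequents $B\ S\ \vec s\vdash S\ \vec s$ are valid. They have cut-free derivations, so $\mu\mathcal L$ gives
\[
l(p\ \vec s)\leq l(S\ \vec s)\leq\sem{S\ \vec s}_\eta.
\]
The map $Y(p\ \vec s)=\sem{S\ \vec s}_\eta$ is well defined, since $S$ has no nominal constants, and it is a pre-fixed point. Hence $\eta(p\ \vec s)\leq\sem{S\ \vec s}_\eta$, which validates $\mu\mathcal L$.

The coinductive case is dual. The rule $\nu\mathcal L$ gives $l(p\ \vec s)\leq l(B\ p\ \vec s)$, so $l$ is a post-fixed point. The greatest fixed point therefore equals $\eta$ on $p$-atoms, which validates $\nu\mathcal L$. If all $S\ \vec s\vdash B\ S\ \vec s$ are valid, then $\nu\mathcal R$ gives $\sem{S\ \vec s}_\eta\leq u(S\ \vec s)\leq u(p\ \vec s)$. So the values of $S$ form a post-fixed point and lie below $\eta$.
\end{proof}

\section{Solving supportable networks}\label{solving}

This section proves the main lemma.

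\begin{lemma}[Extension lemma]\label{ext}
Let $N$ be a supportable network and $\HH$ a complete Heyting algebra. Let $g_x,k_x\in\HH$ for $x\in N$. In some extension of $\HH$, the equations
\[
x=g_x\vee(k_x\wedge x^\circ)\qquad(x\in N)
\]
have a simultaneous solution. Here $x^\circ$ is $0$ for a leaf, and is $y\wedge z$, $y\to z$ or $\bigvee_i y_i$ for the other kinds of node.
\end{lemma}

We use basic forcing~\cite{Jech} and two published results.
\begin{itemize}
\item \emph{Uniform interpolation}~\cite{Pitts}. Given a propositional formula $\varphi$ and a set of letters, there is a formula $\varepsilon$ in the remaining letters of $\varphi$ with the following property. For every $\chi$ that avoids the given letters, $\varphi\vdash\chi$ holds intuitionistically if and only if $\varepsilon\vdash\chi$ does.
\item \emph{Shoenfield absoluteness}~\cite{Jech}. A true $\Pi^1_2$ statement about a real remains true in every forcing extension of the universe.
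\end{itemize}
Supportability says that for every $\sigma$ there is an $M$ satisfying a condition that is arithmetical in a code for $N$. It is thus $\Pi^1_2$, and persists in forcing extensions. Statements below about generic filters abbreviate forcing statements in the usual way, so the argument takes place in ZFC.

\subsection{Theories}

In this section, formulas are finite propositional formulas built with $\wedge,\vee,\to$ from variables $x\in N$ and constants $h\in\HH$. The constants $0$ and $1$ serve as falsity and truth. A \emph{theory} is a set of formulas that is closed under intuitionistic consequence and contains every variable-free formula of value $1$. In any theory, a variable-free formula is equivalent to its value. We write $T+\psi$ for the theory generated by $T$ and $\psi$.

Our equations have the form $x=\bigvee R_x$, where the set of formulas $R_x$ is
\[
\{g_x\},\qquad\{g_x,\ k_x\wedge(y\wedge z)\},\qquad\{g_x,\ k_x\wedge(y\to z)\}\qquad\text{or}\qquad\{g_x\}\cup\{k_x\wedge y_i\}_i
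\]
according to the kind of $x$.

For a theory $T$, put
\[
e_T(\varphi)=\bigwedge\{h\in\HH\mid(\varphi\to h)\in T\}.
\]
One may read this as the extent to which $T$ leaves $\varphi$ possible. It is monotone in $\varphi$, and $e_{T+\psi}(\varphi)=e_T(\psi\wedge\varphi)$. If $T$ is the union of a nonempty chain of theories $T_i$, then $e_T(\varphi)=\bigwedge_i e_{T_i}(\varphi)$.

\subsection{Roots}

A \emph{base} is a pair $(d,U)$, where $d\in\HH\setminus\{1\}$ and $U$ is a theory with $d\leq e_U(1)$. Let
\[
\PP_d=\{h\in\HH\mid h\not\leq d\},
\]
ordered as in $\HH$, and let $\xi$ be a generic filter on $\PP_d$. Then $\xi$ is a filter of $\HH$ that omits $d$, and it has two further properties.
\begin{enumerate}
\item[(G1)] If a ground-model join $\bigvee_i h_i$ is in $\xi$, then some $h_i$ is in $\xi$.
\item[(G2)] For each $h\in\HH$, either $h\in\xi$ or $(h\to d)\in\xi$.
\end{enumerate}
Both follow by density. For (G1), a condition $m\leq\bigvee_i h_i$ has $m\wedge h_i\not\leq d$ for some $i$, by distributivity. For (G2), a condition $m$ satisfies $m\wedge h\not\leq d$ or $m\leq h\to d$.

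Let $U_\xi$ be the theory $\{\varphi\mid(h\to\varphi)\in U\text{ for some }h\in\xi\}$. Given $M\subseteq N\cap U_\xi$, define a set $v_M$ of formulas by the slash construction of Kleene and Aczel~\cite{Kleene,Aczel}. Its variables are those in $M$, and its constants are those in $\xi$. Conjunctions and disjunctions are evaluated classically. Finally,
\[
(\varphi\to\chi)\in v_M\iff(\varphi\to\chi)\in U_\xi\ \text{ and }\ (\varphi\notin v_M\text{ or }\chi\in v_M).
\]

\begin{lemma}\label{slash}
The set $v_M$ is a theory contained in $U_\xi$.
\end{lemma}
\begin{proof}
The inclusion follows by induction on formulas. Closure under modus ponens is part of the definition. The Hilbert axioms belong to $v_M$ by the usual slash verification, which uses only that $v_M\subseteq U_\xi$, that $U_\xi$ is a theory, and that $0\notin v_M$ and $1\in v_M$.

It remains to show that a variable-free formula is in $v_M$ exactly when its value is in $\xi$. We use induction. Conjunction and disjunction are handled by the filter property and (G1). Consider $\varphi\to\chi$, where $\varphi$ and $\chi$ have values $h$ and $h'$.

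If $(h\to h')\in\xi$, both conditions for membership in $v_M$ hold. Conversely, suppose they hold. Since $(\varphi\to\chi)\in U_\xi$ and $d\leq e_U(1)$, there is $m\in\xi$ with $d\wedge m\wedge h\leq h'$. If $h'\in\xi$, we are done. Otherwise $h\notin\xi$, so $m\wedge(h\to d)\in\xi$ by (G2). This element is below $h\to h'$.
\end{proof}

A pair $(\Gamma,\Delta)$ of finite sets of formulas is \emph{closed} if:
\begin{itemize}
\item each conjunction in $\Gamma$ has both conjuncts in $\Gamma$;
\item each disjunction in $\Gamma$ has a disjunct in $\Gamma$;
\item each $\varphi\to\chi$ in $\Gamma$ has $\chi\in\Gamma$ or $\varphi\in\Delta$;
\item each variable $x\in\Gamma$ has $R_x\cap\Gamma\neq\emptyset$.
\end{itemize}
Finite unions of closed pairs are closed.

\begin{definition}[roots]
A \emph{root} over $(d,U)$ is a set $v=v_M$, in the forcing extension by $\xi$, such that:
\begin{enumerate}
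\item[(R1)] for each $x\in N$, we have $x\in v$ if and only if $x\in U_\xi$ and $R_x\cap v\neq\emptyset$;
\item[(R2)] for each $\varphi\in v$, there is a closed pair with $\varphi\in\Gamma\subseteq v$ and $\Delta\cap v=\emptyset$.
\end{enumerate}
\end{definition}

In Kripke terms, a root is a new world placed below a model of $U_\xi$. The next lemma is the only place where we use the supportability of $N$.

\begin{lemma}[Existence of roots]\label{roots}
Let $(\Gamma,\Delta)$ be closed. Suppose that $\Gamma\subseteq U_\xi$, that $\Delta\cap U_\xi=\emptyset$, and that every constant belonging to $\Gamma$ is in $\xi$. Then some root over $(d,U)$ contains $\Gamma$. In particular, roots exist.
\end{lemma}
\begin{proof}
Define $\sigma(x)$ by the first of the following cases that applies, and leave it undefined if none does:
\begin{enumerate}
\item $\sigma(x)=0$ if $x\notin U_\xi$;
\item $\sigma(x)=1$ if $x\in\Gamma$ or $g_x\in\xi$;
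\item $\sigma(x)=0$ if $x$ is a leaf, if $k_x\notin\xi$, or if $x$ is an implication node $y\to z$ and the formula $y\to z$ is not in $U_\xi$.
\end{enumerate}
By absoluteness, $\sigma$ has a finitely supported solution $M$. Case 1 ensures $M\subseteq U_\xi$. Put $v=v_M$.

Induction on formulas shows that $\Gamma\subseteq v$. For an implication in $\Gamma$, either its consequent is in $\Gamma$, or its antecedent is in $\Delta$ and hence outside $v$.

Condition (R1) is immediate in cases 1 and 3. In case 2, $R_x$ meets $\Gamma$ or contains $g_x\in\xi$, so it meets $v$. At an unpruned node, (R1) is the truth table that $M$ obeys.

For (R2), first take $x\in M$ and a support $W$ containing it. Add to $\Gamma$ the members of $W$, and those constants $g_y$ with $y\in W$ that lie in $\xi$. For each unpruned $y\in W$, also add $k_y\wedge r$, $k_y$ and $r$. Here $r$ is the conjunction or implication of the children of $y$, or a child in $W$ if $y$ is a disjunction. Add to $\Delta$ the antecedents outside $M$ of implication nodes in $W$. The resulting pair witnesses (R2) for $x$. For other formulas, (R2) follows by induction, taking unions of closed pairs.
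\end{proof}

\subsection{Good theories}

\begin{definition}[goodness]
A theory $T$ is \emph{good} if, for every base $(d,U)$ with $T\subseteq U$, the poset $\PP_d$ forces that every root $v$ over $(d,U)$ satisfies
\[
T\subseteq v\qquad\text{and}\qquad e_T(\varphi)\in\xi\text{ for all }\varphi\in v.
\]
\end{definition}

\begin{lemma}\label{start}
The least theory $T_0$ is good. Every good theory $T$ satisfies $e_T(1)=1$.
\end{lemma}
\begin{proof}
Roots contain $T_0$ by Lemma~\ref{slash}. Given $\varphi$, eliminate its variables by uniform interpolation, treating the constants as letters. Let $h$ be the value of the resulting formula $\varepsilon$. Then $(\varphi\to h)\in T_0$. If also $(\varphi\to h')\in T_0$, then $\varphi\vdash\delta\to h'$ for some variable-free $\delta$ of value $1$. Hence $\varepsilon\vdash\delta\to h'$, and $h\leq h'$. So $e_{T_0}(\varphi)=h$, and every root containing $\varphi$ contains this constant.

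For the second claim, suppose $d=e_T(1)\neq1$. Then $(d,T)$ is a base, and it has a root. Goodness applied to the formula $1$ gives $d\in\xi$, which is impossible.
\end{proof}

We want to take unions of chains of good theories. The obstacle is that $\xi$ need not be closed under infinite meets. Finite supports supply one member of $\xi$ that works for the whole chain.

\begin{lemma}[Uniformity lemma]\label{uniform}
Let $v$ be a root over $(d,U)$, and let $\varphi\in v$. There is $m\in\xi$ such that $m\leq e_T(\varphi)$ for every good ground-model theory $T\subseteq U$.
\end{lemma}
\begin{proof}
Take $(\Gamma,\Delta)$ from (R2), and put $\gamma=\bigwedge\Gamma$. These finite objects lie in the ground model, and $\gamma\in v\subseteq U_\xi$. By the forcing theorem and the filter property, we can choose $m\in\xi$ such that:
\begin{enumerate}
\item[(a)] $m$ is below every constant belonging to $\Gamma$;
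\item[(b)] $(m\to\gamma)\in U$;
\item[(c)] $m$ forces that some root over $(d,U)$ contains $\Gamma$ and is disjoint from $\Delta$.
\end{enumerate}
Return to the ground model. Let $T\subseteq U$ be good, and put $d'=e_T(\gamma)$. Since $\gamma$ implies $\varphi$, it suffices to prove $m\leq d'$.

If $(\gamma\to h)\in T$, then $(m\to h)\in U$ by (b), so $d\leq m\to h$. Taking the meet over these $h$ gives
\begin{equation}\label{md}
m\wedge d\leq d'.
\end{equation}

Suppose $m\not\leq d'$, and put $U'=T+\gamma$. Then $(d',U')$ is a base and $m\in\PP_{d'}$. Take a generic filter $\xi'$ on $\PP_{d'}$ containing $m$.

We claim that $\Delta$ is disjoint from $U'_{\xi'}$. Otherwise there are $\chi\in\Delta$ and $h\in\xi'$ with $(\gamma\wedge h\to\chi)\in T$. Suppose that $m\wedge h$ were a condition of $\PP_d$. By (c) and the goodness of $T$, it would force the existence of a root containing $T$, $\gamma$ and $h$, but not $\chi$. This is impossible, since roots are theories. Hence $m\wedge h\leq d$, and (\ref{md}) gives $m\wedge h\leq d'$. But $m\wedge h\in\xi'$, a contradiction. This proves the claim.

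We also have $\Gamma\subseteq U'$, and the constants belonging to $\Gamma$ lie in $\xi'$ by (a). Lemma~\ref{roots} therefore gives a root over $(d',U')$ containing $\gamma$. Since $T$ is good, $d'=e_T(\gamma)\in\xi'$. This is impossible, so $m\leq d'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{ext}]
Let $T$ be the union of a nonempty chain of good theories $T_i$, and let $v$ be a root over $(d,U)$ with $T\subseteq U$. Then $v$ contains every $T_i$. For $\varphi\in v$, Lemma~\ref{uniform} puts $e_T(\varphi)=\bigwedge_i e_{T_i}(\varphi)$ in $\xi$. So $T$ is good. By Lemma~\ref{start} and Zorn's lemma, there is a maximal good theory, which we now call $T$.

Maximality gives the following principle.
\begin{quote}
($*$) Let $\psi$ be $\varphi\to\chi$. Suppose that, over every base $(d,U)$ with $T+\psi\subseteq U$, it is forced that each root containing $\varphi$ contains $\chi$. Then $\psi\in T$.
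\end{quote}
Indeed, each such root $v$ contains $\psi$ by the slash clause, and so contains $T+\psi$. For $\theta\in v$, we have $e_{T+\psi}(\theta)=e_T(\psi\wedge\theta)\in\xi$. Thus $T+\psi$ is good and equals $T$.

We apply ($*$) four times.
\begin{enumerate}
\item If $r\in R_x$, then $(r\to x)\in T$. For if $r\in v\subseteq U_\xi$ and $(r\to x)\in U$, then $x\in U_\xi$, and $x\in v$ by (R1).
\item If $(r\to\varphi)\in T$ for all $r\in R_x$, then $(x\to\varphi)\in T$. This follows from (R1) and $T\subseteq v$.
\item If $(h_i\to\varphi)\in T$ for all $i$, then $(\bigvee_i h_i\to\varphi)\in T$. This follows from (G1) and $T\subseteq v$.
\item If $(\varphi\to h_i)\in T$ for all $i$, then $(\varphi\to\bigwedge_i h_i)\in T$. For $\varphi\in v$ implies $e_T(\varphi)\in\xi$, and $e_T(\varphi)\leq\bigwedge_i h_i$.
\end{enumerate}
Consider the Heyting algebra of formulas modulo $T$. Since $e_T(1)=1$, the constants embed $\HH$ in it. By 3 and 4, the embedding preserves all joins and meets. By 1 and 2, each $x$ is the join of $R_x$. Its MacNeille completion is therefore an extension of $\HH$ in which $x=\bigvee R_x$ for all $x$. Distributivity turns these into the required equations.
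\end{proof}

\section{Cut elimination for \LDi}\label{cutelim}

\subsection{Cut admissibility}

\begin{theorem}[Cut admissibility]\label{main}
If $(\D,\I)$ is support stratified, then every sequent derivable in $\LDi(\D,\I)$ has a cut-free derivation.
\end{theorem}
\begin{proof}
By transfinite recursion we construct a chain of extensions $\HH_\alpha$ of $\HH_0$. Along with it we choose values $\eta(a)\in\HH_\alpha$ for the atoms of level below $\alpha$, satisfying $\eta(a)=\Phi_a(\eta)$. By Lemma~\ref{dep}, this equation involves no atom of higher level than $a$, and it stays true at later stages.

At a limit stage, take the MacNeille completion of the union of the chain. Every upper or lower bound in the union lies in some member of the chain. So the union, and hence its completion, preserves the joins and meets of each earlier algebra.

For a successor stage, let $L$ be the stratum of level $\alpha$.

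\emph{Signed case.} Put $\HH_{\alpha+1}=\HH_\alpha$. Order $\HH_\alpha^L$ pointwise, reversing the order at atoms of negative sign. A walk between $a,b\in L$ stays in $L$ and has sign $\sgn(a)\sgn(b)$. By Lemma~\ref{dep}, the map $(\Phi_a)_{a\in L}$ is monotone in this order. It has a fixed point by the Knaster--Tarski theorem.

\emph{Supportable case.} Apply Lemma~\ref{ext} to $N(L)$ and $\HH_\alpha$ with the following coefficients. For an atom $a$, take $g_a=l(a)$ and $k_a=u(a)$. For a leaf $x=(E,\rho)$, take $g_x=\sem{E\rho}_\eta$ and $k_x=0$. This value is already defined, because $E\rho$ contains only atoms of lower level. For the other sites, take $g_x=0$ and $k_x=1$. Let $\HH_{\alpha+1}$ be the resulting extension, and use the solution to define $\eta$ on $L$. By induction on $E$, each site $(E,\rho)$ has value $\sem{E\rho}_\eta$. The equation at $a\in L$ is then $\eta(a)=\Phi_a(\eta)$.

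Once all strata have been treated, Lemma~\ref{model} applies.
\end{proof}

\subsection{A converse}

A definition may admit cut by accident, for instance because a harmful subformula is conjoined with $\bot$. We therefore consider admissibility that survives the insertion of side conditions.

Let $\D$ have no nominal constants, and let $\I$ be empty. A \emph{guarded variant} of $\D$ is formed in three steps.
\begin{enumerate}
\item Working from the inside out, replace each subformula occurrence $E$ in a body by
\[
\mathsf g_E\ \vec y\vee(\mathsf k_E\ \vec y\wedge E).
\]
Here $\vec y$ lists the variables in scope, and $\mathsf g_E,\mathsf k_E$ are new predicates.
\item For each defined predicate $p$, take new predicates $\mathsf g_p,\mathsf k_p$. Conjoin $\mathsf k_p\ \vec t$ to the body of every clause with head $p\ \vec t$, and add the clause $p\ \vec x\defn\mathsf g_p\ \vec x$.
\item Define these \emph{guards} by a weakly stratified, possibly infinite, set of clauses. It may use further new predicates, but none of the original ones.
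\end{enumerate}
Thus each node $x$ of the network of the defined atoms has its own two guard atoms, which we write $\mathsf g(x)$ and $\mathsf k(x)$.

\begin{theorem}[Exactness]\label{converse}
Let $\D$ be a countable set of clauses without nominal constants, over a countable signature, and let $\I$ be empty. Suppose that the bodies are built from atomic formulas with $\top,\bot,\wedge,\vee,\neg,\exists,\nabla$. Then the following are equivalent:
\begin{enumerate}
\item the set $L$ of defined atoms is supportable;
\item cut is admissible in \LDi{} for every guarded variant of $\D$.
\end{enumerate}
If they fail, some guarded variant derives a double negation shift that has no cut-free derivation.
\end{theorem}
\begin{proof}
For $x\in N(L)$, let $[x]$ be its formula in the variant. This is $x$ itself for an atom, and the guarded form of $E$ instantiated by $\rho$ for a site $(E,\rho)$.

Assume 1. Follow the proof of Theorem~\ref{main} for the variant, placing $L$ above signed strata that contain all other atoms. At $L$, apply Lemma~\ref{ext} to the original network $N(L)$ with these coefficients:
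\[
\begin{array}{lll}
\text{atom }a:&g_a=l(a)\vee(u(a)\wedge\eta(\mathsf g(a))),&k_a=u(a)\wedge\eta(\mathsf k(a));\\
\text{leaf }x:&g_x=\sem{[x]}_\eta,&k_x=0;\\
\text{other site }x:&g_x=\eta(\mathsf g(x)),&k_x=\eta(\mathsf k(x)).
\end{array}
\]
Each site $x$ receives the value $\sem{[x]}_\eta$, and the equations at atoms are those required by Lemma~\ref{model}. This proves 2.

Now assume that 1 fails. The set $L$ is existential, so some pruning $\sigma$ has no finitely supported solution.

\emph{The guards.} List the nodes without repetition as $x_0,x_1,\ldots$. Take new undefined propositional constants $c_0,c_1,\ldots$, and write $C_j$ for $c_0\wedge\cdots\wedge c_j$. Give the guards exactly the clauses
\[
\mathsf g(x_j)\defn C_j\quad\text{if }\sigma(x_j)=1,\qquad\qquad
\mathsf k(x_j)\defn C_j\quad\text{if $x_j$ is unpruned}.
\]
Then $[x_j]\vdash C_j$ is always derivable. If $\sigma(x_j)=0$, we have $[x_j]\vdash\bot$, and if $\sigma(x_j)=1$, we have $C_j\vdash[x_j]$. If $x_j$ is unpruned, then in the presence of $C_j$ the formula $[x_j]$ obeys the left and right rules of its connective, applied to the formulas of its children.

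List the ground terms of a first-order base type, up to permutation and without repetition, as $t_0,t_1,\ldots$. There are infinitely many, since nominal constants of function type can be iterated. Add a predicate $Q$ with clauses $Q\ t_j\defn c_j$. Giving $c_j$ the value $[j,\infty)$ shows, as in Section~\ref{dns}, that $\Sigma_Q\vdash\bot$ has no cut-free derivation. We show that it has a derivation with cut.

\emph{Finding supports.} Call a finite set $\Theta\supseteq\Sigma_Q$ \emph{consistent} if $\Theta\vdash\bot$ is not derivable. Call a finite set $W$ of nodes \emph{saturated} if it satisfies the conjunction and disjunction conditions on supports. Write $[W]$ for $\{[x]\mid x\in W\}$. We claim that if $\Theta\cup\{[x]\}$ is consistent, then so is $\Theta\cup[W]$ for some saturated $W$ containing $x$.

Suppose not, and fix $n$. We derive $\Theta,[W]\vdash c_n$ for every finite $W$ containing $x$. If $W$ contains some $x_j$ with $j\geq n$, use $[x_j]\vdash C_j$. For the finitely many remaining sets, use downward induction on $|W|$. If $W$ is saturated, then $\Theta,[W]\vdash\bot$ by assumption. Otherwise some unpruned conjunction or disjunction in $W$ lacks a required child. Its left rule reduces the goal to goals for strictly larger sets.

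In particular, $\Theta,[x]\vdash c_n$ for every $n$. Hence $\Theta,[x]\vdash\forall y.Q\ y$, which contradicts consistency. This proves the claim.

\emph{Building a solution.} Suppose that $\Sigma_Q$ is consistent. Extend it through a chain of consistent sets, with one stage for each node. At stage $j$, first add $C_j$, which preserves consistency because $\Sigma_Q\vdash\neg\neg C_j$. Then add $\neg[x_j]$ if this is consistent. If it is not, adding $[x_j]$ is consistent, and we use the claim to add $[W]$ for a saturated $W$ containing $x_j$.

Let $M$ consist of the nodes $x$ for which $[x]$ is eventually added. Every node is decided and every $C_j$ is added. The derivable rules above therefore show that $M$ agrees with $\sigma$ and obeys the truth tables, with saturation supplying a true child of each true disjunction. Each member of $M$ lies in a saturated subset $W$ of $M$. Every implication in $\D$ is a negation, so consequents of implication nodes are leaves. Adding to $W$ the true consequents of its implication nodes thus gives a support.

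So $M$ is a finitely supported solution for $\sigma$, contrary to the choice of $\sigma$. Hence $\Sigma_Q\vdash\bot$ is derivable.
\end{proof}

\section{Applications}\label{apps}

\subsection{Proof search}

\begin{corollary}\label{ground}
Let $(\D,\I)$ be support stratified. Then $\vdash\bot$ is not derivable in \LDi. If $\vdash F$ is derivable and $F$ is a disjunction, an existential formula or a defined atom, then $\vdash G$ is derivable for some component or body $G$ of $F$.
\end{corollary}
\begin{proof}
A cut-free derivation with empty context must end with a right rule.
\end{proof}

\subsection{Consistency of \LD}

The finitary logic of~\cite{G} has sequents with eigenvariables, and its clauses have no nominal constants. Besides allowing open terms, it differs from \LDi{} in three places.
\begin{itemize}
\item The right rule for $\forall x.F$ and the left rule for $\exists x.F$ have one premise, containing $F[y\ \vec n/x]$. Here $y$ is new and $\vec n$ lists the nominal constants of $F$.
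\item The left rule for a defined atomic formula $A$ has a premise $\Gamma\theta,B\rho\vdash C\theta$ whenever $H\defn B$ is a clause and $H\rho=A\theta$. Here $\theta$ has no nominal constants, and $\rho$ takes values over the variables in the range of $\theta$.
\item The family of premises for an invariant is replaced by one premise with eigenvariables $\vec x$ in place of $\vec s$. We add coinduction in the same form.
\end{itemize}

\begin{corollary}
If $(\D,\I)$ is support stratified and its clauses have no nominal constants, then $\LD(\D,\I)$ is consistent, also with coinduction.
\end{corollary}
\begin{proof}
We use the grounding argument of~\cite{Tiu,G}, with the capture-avoiding substitution of~\cite{GMN}. For a ground substitution $\delta$, obtain $F\{\delta\}$ by renaming the nominal constants of $F$ away from those of $\delta$ and then applying $\delta$. The result is unchanged by a permutation of the nominal constants of $F$, or of $\delta$.

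We show by induction on a finitary derivation of $\Gamma\vdash C$ that $\Gamma\{\delta\}\vdash C\{\delta\}$ is derivable in \LDi{} for every $\delta$. We may assume that $\delta$ avoids the nominal constants of the conclusion, and those of any cut formula, witness, $\nabla$-instance or right unfolding chosen in the last rule. Only the three cases listed above then need an argument.

For the quantifier rules, obtain the premise for a ground term $t$ by extending $\delta$ with $y\mapsto\lambda\vec n.t$. For an invariant, substitute each tuple $\vec s$ in its premise, which has no nominal constants.

For the left definition rule, suppose that $H\rho_0=A\delta$. Replace the nominal constants of $\delta$ by distinct new variables, in both $\delta$ and $\rho_0$, to obtain $\theta$ and $\rho$. These constants occur in neither $H$ nor $A$, so $H\rho=A\theta$. Apply the induction hypothesis to the corresponding premise, substituting the constants back. This gives $\Gamma\delta,B\rho_0\vdash C\delta$, as required.

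A finitary derivation of $\vdash\bot$ would therefore contradict Corollary~\ref{ground}.
\end{proof}

\section{Related and future work}\label{related}

The closest results are the cut admissibility theorems for ground logics in~\cite{Tiu,GN25,G}, which assume weak stratification. So does the treatment of inductive definitions in~\cite{GN26}. Baelde and Nadathur~\cite{BN} prove strong normalization for monotone fixed points combined with well-founded recursive definitions. Tiu and Momigliano~\cite{TM} allow non-monotone bodies, but restrict their unfolding. Mendler~\cite{Mendler} characterizes the finite systems of recursive type equations that give strong normalization. In classical logic, St\"ark~\cite{Staerk} studies the cut property for completed logic programs, and Van den Eede and Denecker~\cite{VD} obtain cut elimination for positive inductive definitions and a restriction on cuts for stratified ones.

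Signings are due to Kunen~\cite{Kunen}. Well-ordered sequences of signed strata correspond to Sato's order-consistency~\cite{Sato,LT}. Our supports are a variant of those in Fages's description of stable models~\cite{Fages}, in which we allow finite cycles. Definition (\ref{bad}) is his example of a program with a consistent completion and no stable model, with the guard $c$ added.

Section~\ref{models} adapts a known method. Suzuki, Grellois and Sano~\cite{SGS} apply it to least and greatest fixed points in linear logic. Dowek and Hermant~\cite{DH} derive cut elimination from the existence of models in every algebra of a suitable class. Lemma~\ref{ext} instead constructs a model in an extension of the given algebra, starting from two-valued solutions.

Three questions remain. First, our proof gives no reduction procedure, and we do not claim that the reductions of~\cite{G} terminate under support stratification. Second, for \LD{} we prove only consistency. Third, recursion under $\forall$ and (co)induction are confined to signed strata. Section~\ref{dns} shows that the graph conditions of Lemma~\ref{tight} do not suffice once $\forall$ is allowed, and we do not know an exact criterion for that case.

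\end{document}
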